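# The Exact Robustness of Optimal Fair Learning, for Any Groups and Any Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Deshpande, Rajaraman & Sundaram (2025) proved that, for two groups and binary labels, the accuracy of the randomized Fair Bayes Optimal Classifier (BOC) under Demographic Parity is locally Lipschitz in the data distribution. We determine the exact global Lipschitz constant for every nontrivial family of protected groups, overlapping or not, and every number of classes. It equals $2+\Lambda$, where $\Lambda$ is a condition number of the group membership matrix. In particular, additional classes cost nothing in robustness. The same upper bound holds for every label space and every loss with values in $[0,1]$, so it covers regression. It follows from a sharp repair theorem: after a shift of size $\epsilon$, any fair predictor can be made exactly fair again by redrawing at most a $(1+\Lambda)\epsilon$ fraction of its decisions. We also give a version for approximate parity.

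## 1. Introduction

A classifier is rarely deployed on exactly the distribution it was trained on. Without fairness constraints, a shift of $\epsilon$ in total variation changes the best achievable accuracy by at most $\epsilon$ (cf. Kearns & Li, 1988). With fairness constraints, the shift also changes which classifiers are allowed. Konstantinov & Lampert (2022) showed that an adversary can exploit this against proper learners, and Blum et al. (2024) showed that randomization limits the damage.

Agarwal et al. (2025) gave an explicit two-sided guarantee. For binary labels, two disjoint groups $A,D$, and distributions $\mathcal P,\mathcal P'$ at distance $\epsilon$, their Theorem 1 says that the optimal accuracies under Demographic Parity (DP) differ by at most

$$\epsilon\left(1+\frac{\max(\mathcal P(A),\mathcal P'(A))}{\min(\mathcal P(A),\mathcal P'(A))}+\frac{\max(\mathcal P(D),\mathcal P'(D))}{\min(\mathcal P(D),\mathcal P'(D))}\right).\tag{1}$$

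They leave multi-class classification, regression and approximate fairness open. A further difficulty arises when parity is required for several attributes at once, such as race and age. The groups then overlap, and restoring parity in one group disturbs the others. We treat all of these settings together.

### 1.1. Overview of Our Results

Each family of groups has an *imbalance* $\Lambda\ge1$ (Definition 2), which depends only on how the groups intersect.

- Theorem 1 (Section 3.2) restores exact fairness after a shift of size $\epsilon$ by redrawing at most a $(1+\Lambda)\epsilon$ fraction of decisions. The repair uses neither the true labels nor the loss.
- Theorem 2 (Section 3.2), our main result, shows that the optimal fair accuracy changes by at most $(2+\Lambda)\epsilon$. It makes no assumption on the group masses, the feature space or the label space.
- Theorem 3 (Section 3.3) shows that both constants are optimal for **every** nontrivial family of groups and **every** number $k\ge2$ of classes.
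- Theorem 4 (Appendix B) extends the upper bounds to approximate parity.

For example, the exact constant is $3$ for any number of disjoint groups. It is $2\min(n_1,n_2)+1$ for two attributes with $n_1$ and $n_2$ values. Neither value depends on $k$.

In the setting of (1), Theorem 2 gives the finer bound $(1+2\max(r,1-r))\epsilon$. Here $r$ is the selection rate of the more accurate of the two Fair BOCs. This bound lies between $2\epsilon$ and $3\epsilon$, whereas (1) is never below $3\epsilon$.

### 1.2. Geometric Intuition Behind Our Results

Duality replaces the fairness constraints by a price $\lambda_a(z)$ for giving label $a$ to a person with protected attributes $z$. The sensitivity of the optimum is governed by the size of these prices.

With two labels, only one price difference matters. It can be placed in a bounded cell of the hyperplane arrangement on which this difference equals $\pm1$, and $\Lambda$ bounds the size of such cells.

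With more labels, the prices are coupled, and we avoid the vertices of the full dual program. Instead we choose the optimal prices of least weighted norm. If two labels differ in price by more than $1$ at $z$, the dearer one is never used there, so the two prices can be moved toward each other at no cost. Minimality then puts *each pairwise difference* in a bounded cell of the same arrangement as in the binary case. This is why the number of labels disappears.

## 2. Problem Formulation

Let $\mathcal P$ be a distribution on $\mathcal X\times\mathcal Z\times\mathcal Y$. The feature space $\mathcal X$ and label space $\mathcal Y$ are arbitrary measurable spaces. The finite set $\mathcal Z$ consists of the *profiles*, that is, the possible values of the protected attributes. The protected groups form a family $\mathcal G$ of $m$ subsets of $\mathcal Z$. We call $\mathcal G$ *nontrivial* if it contains a set other than $\emptyset$ and $\mathcal Z$.

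A randomized classifier $f$ is a Markov kernel that draws a prediction $\hat Y\in\mathcal Y$ given $(X,Z)$. For a measurable loss $\ell:\mathcal Y\times\mathcal Y\to[0,1]$, put $\mathrm{Acc}(f,\mathcal P)=1-\mathbb E[\ell(\hat Y,Y)]$. We write $TV(\mathcal P,\mathcal P')=\sup_E|\mathcal P(E)-\mathcal P'(E)|$, and use the standard inequality

$$|\mathbb E_{\mathcal P}\,\varphi-\mathbb E_{\mathcal P'}\,\varphi|\le(\sup\varphi-\inf\varphi)\,TV(\mathcal P,\mathcal P').\tag{2}$$

A *table* is a distribution $\mu$ on $\mathcal Y\times\mathcal Z$. Its marginals are its *output law* $r$ and its *profile law* $p$. The table of $f$ on $\mathcal P$ is the law of $(\hat Y,Z)$.

**Definition 1** (Demographic Parity; cf. Dwork et al., 2012)**.** A table $\mu$ is *fair* if $\mu(A\times G)=r(A)p(G)$ for all measurable $A\subseteq\mathcal Y$ and all $G\in\mathcal G$. A classifier is fair on $\mathcal P$ if its table on $\mathcal P$ is fair.

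The *membership vector* of a profile is $v_z=(1,(\mathbf 1_G(z))_{G\in\mathcal G})\in\{0,1\}^{1+m}$. Let $U$ be the space of functions $z\mapsto\langle\gamma,v_z\rangle$ with $\gamma\in\mathbb R^{1+m}$. By linearity, $\mu$ is fair exactly when

$$\sum_z\mu(A\times\{z\})h(z)=r(A)\sum_zp(z)h(z)\quad\text{for all }A\text{ and all }h\in U.\tag{3}$$

### 2.1. Fair Bayes Optimal Classifier

Let $\mathrm{Opt}(\mathcal P)$ be the supremum of $\mathrm{Acc}(f,\mathcal P)$ over classifiers that are fair on $\mathcal P$. A classifier attaining it is a Fair BOC. Overlap between groups can make this value fragile.

**Example 1** (A Cycle of Groups)**.** Take two attributes with values in $\mathbb Z/n\mathbb Z$, where $n\ge2$, and protect every row and column. There are no other features. Give mass $1/(2n)$ to each profile $(i,i)$, with label $1$, and to each profile $(i,i+1)$, with label $0$. The perfect classifier accepts half of every group, so it is fair.

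Now move the mass of $(1,1)$ to $(2,2)$. Row $1$ contains only $(1,2)$, so a fair classifier accepts that profile at the overall rate. Column $2$ then forces the same rate on $(2,2)$, and so on around the cycle. A shift of $1/(2n)$ has lowered the optimal accuracy from $1$ to $1/2$.

The cause is a long linear relation among the membership vectors. The next definition measures such relations.

**Definition 2** (Imbalance)**.** The imbalance $\Lambda=\Lambda(\mathcal G)$ is the maximum of $\sum_{b\in B}|\beta_b|$ over all representations

$$v_z=\sum_{b\in B}\beta_bv_b,\qquad z\in\mathcal Z,\quad B\subseteq\mathcal Z,\quad (v_b)_{b\in B}\text{ linearly independent}.$$

The first coordinate gives $\sum_b\beta_b=1$, so $\Lambda\ge1$. When $\Lambda>1$, we fix an *extremal representation*

$$v_{z^*}=\sum_{b\in B}\beta_bv_b,\qquad\sum_{b\in B}|\beta_b|=\Lambda,\qquad\text{all }\beta_b\ne0.\tag{4}$$

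In this case $z^*\notin B$, and the coefficients take both signs. We also fix $z^\circ\in B$ with $\beta_{z^\circ}<0$.

**Claim 1** (Values of the Imbalance)**.**

1. *Pairwise disjoint groups have $\Lambda=1$.*
2. *The rows and columns of $\mathcal Z=[n_1]\times[n_2]$ have $\Lambda=2\min(n_1,n_2)-1$.*
3. *Any $m$ groups have $\Lambda\le(m+1)^{(m+3)/2}$. The groups $\{z_i=1\}$ in $\{0,1\}^m$ have $\Lambda=m^{(1/2+o(1))m}$.*

These are consequences of known facts about 0/1 matrices, and are derived in Appendix A.1.

## 3. Robustness to Adversarial Distribution Shift

### 3.1. Amplification of Noise by Overlapping Groups

Example 1 extends to every family with $\Lambda>1$.

**Claim 2** (Amplification at Every Scale)**.** *Suppose $\Lambda>1$, with binary labels and the 0-1 loss. There is a distribution $\mathcal P$ with $\mathrm{Opt}(\mathcal P)=1$ and the following property. For every $0\le\epsilon\le1/(1+\Lambda)$, some $\mathcal P'$ at distance $\epsilon$ has $\mathrm{Opt}(\mathcal P')\le1-(1+\Lambda)\epsilon/4$. At $\epsilon=1/(1+\Lambda)$, it has $\mathrm{Opt}(\mathcal P')=1/2$.*

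*Proof.* Using (4), set $c_{z^*}=1$ and $c_b=-\beta_b$ for $b\in B$. Then $\sum_zc_zv_z=0$ and $\sum_z|c_z|=1+\Lambda$. Let $X$ be constant. Give each $z\in B\cup\{z^*\}$ mass $|c_z|/(1+\Lambda)$ and label $\mathbf 1\{c_z>0\}$. The perfect classifier accepts half of the population and half of each group, so $\mathrm{Opt}(\mathcal P)=1$.

Obtain $\mathcal P'$ by moving mass $\epsilon$ from $z^*$ to $z^\circ$. Both profiles have label $1$. Let $f$ be fair on $\mathcal P'$, with acceptance probabilities $f(z)$ and overall rate $r$. By (3),

$$\sum_zp'(z)(f(z)-r)v_z=0.$$

Every linear relation on $B\cup\{z^*\}$ is a multiple of $c$. Hence $p'(z)(f(z)-r)=Tc_z/(1+\Lambda)$ for some $T$. Each label has mass $1/2$, so $\mathrm{Acc}(f,\mathcal P')=1/2+T$.

Put $s=1-(1+\Lambda)\epsilon$. The constraint $f(z^*)\le1$ gives $T\le s(1-r)$. The constraint $f(z)\ge0$ at a profile with $c_z<0$ gives $T\le r$. Therefore $T\le s/(1+s)$, and

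$$1-\mathrm{Acc}(f,\mathcal P')\ge\frac{1-s}{2(1+s)}\ge\frac{(1+\Lambda)\epsilon}{4}.$$

For $s=0$ the accuracy is at most $1/2$, which a constant classifier attains. □

### 3.2. Robustness of the Randomized Fair BOC

Three lemmas lead to the main result. The first bounds the cells described in Section 1.2.

**Lemma 1** (Bounded Cells)**.** *Let $g\in U$ satisfy $\max_z|g(z)|>\Lambda$. Then there is a nonzero $h\in U$ such that $h(z)g(z)\ge0$ for all $z$, and $h(z)=0$ whenever $|g(z)|\le1$.*

*Proof.* Let $I_z$ be $[1,\infty)$, $[-1,1]$ or $(-\infty,-1]$, according as $g(z)>1$, $|g(z)|\le1$ or $g(z)<-1$. The polyhedron

$$\Pi=\{g'\in U: g'(z)\in I_z\text{ for all }z\}$$

contains $g$. Its nonzero recession directions are exactly the functions $h$ we seek. Suppose there are none. Then $\Pi$ is the convex hull of its vertices.

Let $g'$ be a vertex. No nonzero element of $U$ vanishes on all the profiles where $g'=\pm1$. So the membership vectors of these profiles span all membership vectors. Choose a basis $(v_b)$ among them. Writing $v_z=\sum_b\beta_bv_b$, we get

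$$|g'(z)|=\Big|\sum_b\beta_bg'(b)\Big|\le\Lambda.$$

By convexity $|g(z)|\le\Lambda$ for all $z$, a contradiction. □

Now let $\mathcal Y$ be finite, and let $r$ be a distribution on $\mathcal Y$ with support $S$. A *price system* is a tuple $\lambda=(\lambda_a)_{a\in S}\in U^S$. It is *centered* if $\sum_ar_a\lambda_a=0$. Define

$$\varphi_\lambda(y,z)=\max_{a\in S}\big(\mathbf 1\{a=y\}-\lambda_a(z)\big),\qquad y\in\mathcal Y,\ z\in\mathcal Z.\tag{5}$$

The next lemma is the step that removes the dependence on the number of labels.

**Lemma 2** (Pairwise Bound on Prices)**.** *For every centered price system $\lambda^0$, there is a centered price system $\lambda$ with $\varphi_\lambda\le\varphi_{\lambda^0}$ pointwise and*

$$|\lambda_a(z)-\lambda_b(z)|\le\Lambda\quad\text{for all }a,b\in S,\ z\in\mathcal Z.$$

*Proof.* The centered systems with $\varphi_\lambda\le\varphi_{\lambda^0}$ form a nonempty closed set. Choose $\lambda$ in this set to minimize the positive definite form

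$$N(\lambda)=\sum_{a\in S}r_a\sum_z\lambda_a(z)^2.$$

Suppose that $g=\lambda_a-\lambda_b$ violates the bound, and take $h$ from Lemma 1. For small $\delta>0$, set

$$\lambda'_a=\lambda_a-\frac{\delta h}{r_a},\qquad\lambda'_b=\lambda_b+\frac{\delta h}{r_b},\tag{6}$$

and leave the other prices unchanged. The system $\lambda'$ is centered.

We check that $\varphi_{\lambda'}\le\varphi_\lambda$. Nothing changes where $h(z)=0$. If $h(z)>0$, then $g(z)>1$, so for every $y$,

$$\mathbf 1\{a=y\}-\lambda_a(z)\le1-\lambda_a(z)<-\lambda_b(z)\le\varphi_\lambda(y,z).$$

For small $\delta$, the term of $a$ in (5) therefore stays below the old maximum. The term of $b$ decreases, and the other terms are fixed. The case $h(z)<0$ is the same with $a$ and $b$ exchanged. There are finitely many pairs $(y,z)$, so all sufficiently small $\delta$ work for all of them.

Finally,

$$N(\lambda')-N(\lambda)=-2\delta\sum_zg(z)h(z)+O(\delta^2),$$

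and $\sum_zg(z)h(z)>0$. This contradicts the minimality of $\lambda$. □

For an output law $r$, put $\rho(r)=1-\min_{y\in\mathcal Y}r_y$ if $\mathcal Y$ is finite, and $\rho(r)=1$ otherwise.

**Lemma 3** (Distance to a Fair Table)**.** *Let $\mu$ be a fair table with output law $r$. Let $\mu'$ be any table with profile law $p'$ and $TV(\mu,\mu')\le\epsilon$. Then there is a fair table $\nu$, with output law $r$ and profile law $p'$, such that*

$$TV(\mu',\nu)\le\rho(r)(1+\Lambda)\epsilon.$$

*Proof.* We treat finite $\mathcal Y$ here. Appendix A.2 passes to general $\mathcal Y$. Write $\rho=\rho(r)$.

**The linear program.** Let $\pi(y,z,a)\ge0$ be the mass at $(y,z)$ that is relabelled as $a\in S$, so that $\sum_a\pi(y,z,a)=\mu'(y,z)$. Maximize the unchanged mass $\sum_{y,z,a}\pi(y,z,a)\mathbf 1\{a=y\}$ subject to

$$\sum_{y,z}\pi(y,z,a)\,v_z=r_a\sum_zp'(z)\,v_z\qquad(a\in S).\tag{7}$$

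The choice $\pi(y,z,a)=r_a\mu'(y,z)$ is feasible. Let $W$ be the optimum, and for an optimal $\pi$ put $\nu(a,z)=\sum_y\pi(y,z,a)$. This table has profile law $p'$. By (7), it has output law $r$ and is fair. Since $\pi$ couples $\mu'$ and $\nu$, we have $TV(\mu',\nu)\le1-W$.

**The dual.** Linear programming duality applied to (7) gives

$$W=\min_{\lambda\in U^S}\Big(\mathbb E_{\mu'}\,\varphi_\lambda+\sum_zp'(z)\sum_ar_a\lambda_a(z)\Big),$$

and the minimum is attained. Adding the same element of $U$ to every $\lambda_a$ leaves the objective unchanged, so some minimizer is centered. By Lemma 2, there is a centered minimizer $\lambda$ whose pairwise differences are at most $\Lambda$. For this system, $W=\mathbb E_{\mu'}\,\varphi_\lambda$.

**The range of $\varphi_\lambda$.** A maximum is at least the $r$-weighted average of its terms, so $\varphi_\lambda(y,z)\ge r_y\ge1-\rho$. In the other direction, centering gives

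$$-\lambda_a(z)=\sum_{b\ne a}r_b\big(\lambda_b(z)-\lambda_a(z)\big)\le(1-r_a)\Lambda\le\rho\Lambda.$$

Thus $\varphi_\lambda$ takes values in $[1-\rho,\,1+\rho\Lambda]$, an interval of length $\rho(1+\Lambda)$.

**Comparison with $\mu$.** The table $\mu$ is supported on $S\times\mathcal Z$. Taking $a=y$ in (5), and then using (3) and centering,

$$\mathbb E_\mu\,\varphi_\lambda\ge1-\sum_{a,z}\mu(a,z)\lambda_a(z)=1-\sum_zp(z)\sum_ar_a\lambda_a(z)=1.$$

By (2), $W=\mathbb E_{\mu'}\,\varphi_\lambda\ge1-\rho(1+\Lambda)\epsilon$. □

A *post-processing* of $f$ keeps the prediction $\hat Y$ with a probability depending on $(\hat Y,Z)$. Otherwise it redraws the prediction from a distribution depending only on $Z$.

**Theorem 1** (Repair of Fair Classifiers)**.** *Let $f$ be fair on $\mathcal P$ with output law $r$, and let $TV(\mathcal P,\mathcal P')\le\epsilon$. Then some post-processing $f'$ of $f$ is fair on $\mathcal P'$, has output law $r$ on $\mathcal P'$, and redraws with $\mathcal P'$-probability at most $\rho(r)(1+\Lambda)\epsilon$.*

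*Proof.* Let $\mu,\mu'$ be the tables of $f$ on $\mathcal P,\mathcal P'$. A Markov kernel does not increase total variation, so $TV(\mu,\mu')\le\epsilon$. Take $\nu$ from Lemma 3.

For each $z$, the measures $\mu'_z=\mu'(\cdot\times\{z\})$ and $\nu_z=\nu(\cdot\times\{z\})$ have the same total mass. If they are equal, keep every prediction at $z$. Otherwise keep the prediction $y$ with probability $\frac{d(\mu'_z\wedge\nu_z)}{d\mu'_z}(y)$, and when it is not kept, redraw from the normalization of $(\nu_z-\mu'_z)^+$.

The resulting measure at $z$ is $(\mu'_z\wedge\nu_z)+(\nu_z-\mu'_z)^+=\nu_z$. The total probability of redrawing is $TV(\mu',\nu)$. □

The main result now follows.

**Theorem 2** (Robustness of the DP-Fair BOC)**.** *Fix any family of groups, any label space and any loss with values in $[0,1]$. If $TV(\mathcal P,\mathcal P')\le\epsilon$, then*

$$\big|\mathrm{Opt}(\mathcal P)-\mathrm{Opt}(\mathcal P')\big|\le(2+\Lambda)\,\epsilon.$$

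*More precisely, if $f$ is fair on $\mathcal P$ with output law $r$, then*

$$\mathrm{Opt}(\mathcal P')\ge\mathrm{Acc}(f,\mathcal P)-\big(1+\rho(r)(1+\Lambda)\big)\epsilon.\tag{8}$$

*Both statements remain true when the classifiers are restricted to any nonempty class closed under post-processing.*

*Proof.* Take $f'$ from Theorem 1. A redrawn prediction increases the loss by at most $1$. Together with (2), this gives

$$\mathrm{Acc}(f',\mathcal P')\ge\mathrm{Acc}(f,\mathcal P')-\rho(r)(1+\Lambda)\epsilon\ge\mathrm{Acc}(f,\mathcal P)-\epsilon-\rho(r)(1+\Lambda)\epsilon.$$

Since $f'$ is fair on $\mathcal P'$ and belongs to the class, (8) follows. For the first statement, use $\rho\le1$, take the supremum over $f$, and then exchange $\mathcal P$ and $\mathcal P'$. □

One more application of (2) gives a guarantee for training on corrupted data.

**Corollary 1** (Stability of the DP-Fair BOC)**.** *Let $f_{\mathcal P},f_{\mathcal P'}$ be Fair BOCs on distributions with $TV(\mathcal P,\mathcal P')\le\epsilon$. Then $|\mathrm{Acc}(f_{\mathcal P},\mathcal P)-\mathrm{Acc}(f_{\mathcal P'},\mathcal P)|\le(3+\Lambda)\epsilon$.*

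### 3.3. Tightness for Every Family of Groups

**Theorem 3** (Exactness of the Constants)**.** *Let $\mathcal G$ be nontrivial and $\mathcal X=\{0,1\}$. Take the 0-1 loss on $\mathcal Y=\{0,\dots,k-1\}$ with $k\ge2$, or the absolute loss on $\mathcal Y=[0,1]$. For each $r\in(0,1/2]$, there are distributions $\mathcal P$ and $\mathcal P_\epsilon$, the latter defined for all small $\epsilon>0$, such that:*

1. *the classifier $\hat Y=X$ is fair on $\mathcal P$, has accuracy $1$, and outputs $1$ with probability $r$;*
2. *$TV(\mathcal P,\mathcal P_\epsilon)=\epsilon$ and $\mathrm{Opt}(\mathcal P_\epsilon)\le1-\big(1+(1-r)(1+\Lambda)\big)\epsilon+O(\epsilon^2)$, where the implied constant depends on $\mathcal G$ and $r$.*

*Consequently, neither $2+\Lambda$ in Theorem 2 nor $1+\Lambda$ in Theorem 1 can be lowered. For binary labels, the constant in (8) is optimal at every selection rate in $(0,1)$.*

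*Proof.* **The clean distribution.** We construct a profile law $p$, rates $q_z\in(0,1]$ on its support, a function $g\in U$, and profiles $z^*,z^\circ$ in the support, such that:

- (i) $\mathbb E_p\,g=0$, $g(z^*)=\Lambda$ and $g(z^\circ)=-1$;
- (ii) $\sum_zp(z)(q_z-r)v_z=0$;
- (iii) each $z$ in the support has $g(z)=\pm1$, or else $z=z^*$ and $q_z=1$.

If $\Lambda=1$, choose a group $G$ and profiles $z^*\in G$, $z^\circ\notin G$. Give each mass $1/2$ and rate $r$, and let $g=2\cdot\mathbf 1_G-1$.

If $\Lambda>1$, use (4). By linear independence, some $g\in U$ has $g(b)=\operatorname{sign}\beta_b$ on $B$. Then $g(z^*)=\Lambda$. For small $s>0$, put $p(z^*)=s$. Spread mass $(1-s-s\Lambda)/2$ evenly over $\{b:\beta_b>0\}$, and mass $(1-s+s\Lambda)/2$ evenly over $\{b:\beta_b<0\}$. This gives (i). Set

$$q_{z^*}=1,\qquad q_b=r-\frac{s(1-r)\beta_b}{p(b)}\quad(b\in B),$$

and fix $s$ small enough that every $q_b\in(0,1)$. Now (iii) holds, and (ii) follows from (4).

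Under $\mathcal P$, draw $Z\sim p$ and $X\sim\mathrm{Bernoulli}(q_Z)$, and set $Y=X$. Property (ii) gives part 1. With (i), it also gives $\mathbb E_{\mathcal P}[g(Z)X]=0$.

**The shift.** Obtain $\mathcal P_\epsilon$ by moving mass $\epsilon$ from $(x,z,y)=(1,z^*,1)$ to $(1,z^\circ,0)$. Write $\mathbb E_\epsilon$ for expectation under $\mathcal P_\epsilon$, and put $c=(1+\Lambda)\epsilon$. Then

$$\mathbb E_\epsilon\,g=-c,\qquad\mathbb E_\epsilon[gX]=-c,\qquad\mathbb E_\epsilon X=r.$$

Let $M=p(z^\circ)q_{z^\circ}$ and $\theta=1-\epsilon\max(1+\Lambda,\,2/M)$. For small $\epsilon$ we have $\theta>0$. The function $g_\epsilon=\theta(g+c)$ belongs to $U$ and has mean zero under $\mathcal P_\epsilon$.

**Bounding every fair classifier.** Let $f$ be fair on $\mathcal P_\epsilon$. Put $u(x,z)=\Pr[\hat Y=1\mid x,z]$ for the 0-1 loss, and $u(x,z)=\mathbb E[\hat Y\mid x,z]$ for the absolute loss. By (3), $\mathbb E_\epsilon[g_\epsilon u]=0$. Since $Y\in\{0,1\}$,

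$$\mathrm{Acc}(f,\mathcal P_\epsilon)\le\mathbb E_\epsilon\big[Yu+(1-Y)(1-u)+g_\epsilon u\big].\tag{9}$$

Among all $[0,1]$-valued functions $u$, the right side is maximized by $u(x,z)=x$. To see this, we check the sign of the coefficient of $u(x,z)$ on each cell of positive mass.

- If $x=0$, the label is $0$, and $g\le1$ by (iii). The coefficient is a positive multiple of $g_\epsilon-1\le(1-c)(1+c)-1\le0$.
- If $x=1$ and $z\ne z^\circ$, the label is $1$. The coefficient is a positive multiple of $1+g_\epsilon\ge0$.
- At $(1,z^\circ)$, the coefficient is $M-\epsilon+(M+\epsilon)g_\epsilon(z^\circ)$. This is at least $M-\epsilon-(M+\epsilon)(1-2\epsilon/M)=2\epsilon^2/M>0$.

Substituting $u=X$ in (9), we obtain

$$\mathrm{Opt}(\mathcal P_\epsilon)\le1-\epsilon+\theta(-c+cr)=1-\epsilon-\theta(1-r)(1+\Lambda)\epsilon.$$

This proves part 2.

**Consequences.** The classifier $\hat Y=X$ has accuracy $1-\epsilon$ on $\mathcal P_\epsilon$. Any fair repair of it must therefore change at least a $\theta(1-r)(1+\Lambda)\epsilon$ fraction of its decisions. Letting $\epsilon\to0$ and then $r\to0$ shows that both constants are optimal. For binary labels $\rho=1-r$, so part 2 matches (8). Selection rates above $1/2$ follow by exchanging the two labels. □

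## 4. Comparison with Previous Work

The closest work is Agarwal et al. (2025), whose proof follows a threshold classifier through elementary mass transfers. They note that their results extend to more groups and to cost-sensitive binary losses. In their setting, the bound $3\epsilon$ can also be extracted from (1) by finely subdividing the segment from $\mathcal P$ to $\mathcal P'$. What we add there is the rate-dependent constant and its optimality. The main advance is the exact constant for arbitrary groups and any number of classes, together with the upper bound for arbitrary label spaces. We do not revisit their results on Equal Opportunity and Predictive Equality.

The idea of obtaining robustness by randomly overwriting a few predictions comes from Blum et al. (2024). They prove an $O(\epsilon)$ accuracy loss under DP for binary labels and disjoint groups, where each group can be corrected separately. Theorem 1 gives the optimal amount of overwriting when the corrections interact.

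Yang et al. (2020) characterize optimal fair classifiers for overlapping groups. Xian et al. (2023) express the multi-class DP optimum for disjoint groups as a barycenter problem. Xian & Zhao (2024) derive general fair post-processing from linear programming duality, and the program in Lemma 3 is of this type. Their sensitivity analysis concerns errors in estimated risks and group memberships, and includes the attribute-blind case. Its bounds can grow inversely with the fairness tolerance. Ours require access to $Z$, but hold at tolerance zero.

The quantity $\Lambda$ is an $\ell_1$ version of the circuit imbalance measure surveyed by Ekbatani et al. (2021). Such measures control proximity bounds in the style of Hoffman (1952), and Lemma 1 is a standard argument of this kind. Applied directly, those bounds involve the constraint matrix of the whole multi-class program. For two attributes and three labels, this is already the matrix of $n_1\times n_2\times3$ tables with prescribed line sums. Such systems can represent every rational polytope (De Loera & Onn, 2006). Lemma 2 avoids this matrix by using the product form $r(A)p(G)$ of the parity constraints. The move (6) is a weighted version of the mean-preserving transfers used in majorization theory.

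## 5. Conclusion

The worst-case sensitivity of optimal accuracy under Demographic Parity is exactly $2+\Lambda$. It is determined by the intersection pattern of the groups, and does not grow with the number of classes. Several questions remain. We have not determined the exact constant for a fixed positive tolerance, or for particular losses such as the squared loss. Our proof also needs the classifier to observe the variables that define the groups. It therefore does not cover attribute-blind prediction or criteria that condition on the true label.

## Impact Statement

This work is theoretical. It allows the worst-case robustness of a parity requirement to be computed from the list of protected groups before any data is collected. The repair it describes is randomized and uses protected attributes, which may be inappropriate in some applications.

## A. Missing Proofs from Sections 2 and 3

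### A.1. Proof of Claim 1

1. For disjoint groups, the distinct membership vectors are linearly independent. Every representation therefore has a single nonzero coefficient, equal to $1$.

2. View profiles as edges of $K_{n_1,n_2}$. The constant coordinate of $v_z$ is the sum of its row coordinates, so the linear relations are those of the bipartite incidence matrix. The independent sets are the forests. An edge lies in the span of a forest exactly when its endpoints are joined by a path in that forest, and it is then the alternating sum of the edges of the path. The longest path joining opposite sides of $K_{n_1,n_2}$ has $2\min(n_1,n_2)-1$ edges.

3. Given a representation, select $|B|\le m+1$ coordinates on which $(v_b)_{b\in B}$ forms an invertible matrix. Its determinant is a nonzero integer. Cramer's rule and Hadamard's inequality give $|\beta_b|\le(m+1)^{(m+1)/2}$, and summing over $b$ gives the upper bound.

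   For the lower bound, Alon & Vu (1997) prove that the largest absolute value of an entry in the inverse of an invertible $m\times m$ 0/1 matrix is $m^{(1/2+o(1))m}$. Let $H$ attain this value. Take $B$ to consist of the zero profile and the columns of $H$. The representation of the $j$-th unit vector has the $j$-th column of $H^{-1}$ among its coefficients. Hence $\Lambda\ge\max_{i,j}|(H^{-1})_{ij}|$. □

### A.2. Completion of Lemma 3 for Arbitrary Label Spaces

Let $\mathcal A$ be a finite measurable partition of $\mathcal Y$. Replacing each label by its block keeps $\mu$ fair and does not increase $TV(\mu,\mu')$. The finite case gives a fair table on $\mathcal A\times\mathcal Z$ with output law $(r(A))_{A\in\mathcal A}$ and profile law $p'$. This table is within $(1+\Lambda)\epsilon$ of the coarsened $\mu'$.

In this table, replace each block $A$ by a label drawn from $r(\cdot\mid A)$. Blocks with $r(A)=0$ carry no mass. The result is a table $\nu^{\mathcal A}$ on $\mathcal Y\times\mathcal Z$ with marginals $r$ and $p'$. It is fair, because the replacement does not depend on $z$. Moreover,

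$$|\nu^{\mathcal A}(E)-\mu'(E)|\le(1+\Lambda)\epsilon\tag{10}$$

whenever $E$ is a union of sets $A\times\{z\}$ with $A\in\mathcal A$.

Let $\mathcal E$ be the collection of measurable subsets of $\mathcal Y\times\mathcal Z$, and order the partitions by refinement. By Tychonoff's theorem, the net $(\nu^{\mathcal A})$ has a cluster point $\nu$ in $[0,1]^{\mathcal E}$. Finite additivity, the two marginal conditions and the fairness identities are closed conditions, so $\nu$ satisfies them all.

Suppose $E_n\downarrow\emptyset$. Since $\mathcal Z$ is finite, the projections $A_n$ of $E_n$ to $\mathcal Y$ are measurable and also decrease to $\emptyset$. Thus $\nu(E_n)\le r(A_n)\to0$, and $\nu$ is countably additive.

Each $E\in\mathcal E$ satisfies (10) for all sufficiently fine partitions. Hence $TV(\nu,\mu')\le(1+\Lambda)\epsilon$. □

## B. Approximate Demographic Parity

**Definition 3** (Approximate Parity)**.** Let $\tau\in[0,1]$. A table with output law $r$ is *$\tau$-fair* if, for each group $G$ of positive mass, the law of the output given $Z\in G$ is within total variation $\tau$ of $r$. Let $\mathrm{Opt}_\tau$ be the corresponding optimal accuracy.

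Let $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_d$, where each attribute has at least two values. Let $\mathcal G$ be any collection of sets of the form $\{z:z_i=e\}$. An arbitrary family of $m$ groups can be put in this form by treating each membership as a binary attribute. In that case $d=m$, and $\Lambda$ below is the imbalance of the cube in Claim 1.

**Theorem 4** (Robustness under Approximate Parity)**.** *Let $TV(\mathcal P,\mathcal P')\le\epsilon$. Every classifier that is $\tau$-fair on $\mathcal P$ has a post-processing that is $\tau$-fair on $\mathcal P'$ and redraws with probability at most $(1+\Lambda+2d\tau\Lambda)\epsilon$. Consequently,*

$$|\mathrm{Opt}_\tau(\mathcal P)-\mathrm{Opt}_\tau(\mathcal P')|\le(2+\Lambda+2d\tau\Lambda)\,\epsilon.$$

*Proof.* It suffices to prove Lemma 3 for $\tau$-fair tables and finite $\mathcal Y$, with the constant $1+\Lambda+2d\tau\Lambda$. Indeed, $\tau$-fairness is a closed condition and is preserved by kernels that do not depend on $z$. Appendix A.2 and the proofs of Theorems 1 and 2 then apply as written.

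**The dual.** Let $C$ be the polytope of distributions on $S$ within total variation $\tau$ of $r$. For $w\in\mathbb R^S$, put $\sigma(w)=\max_{q\in C}\langle q,w\rangle$. In the program of Lemma 3, add variables $q_G\in C$ and replace (7) by

$$\sum_{y,z}\pi(y,z,a)=r_a,\qquad\sum_y\sum_{z\in G}\pi(y,z,a)=p'(G)\,q_G(a).$$

The program remains feasible. Introduce multipliers $w_0,w_G\in\mathbb R^S$, and set $\lambda_a(z)=w_0(a)+\sum_{G\ni z}w_G(a)$. Duality gives

$$W=\min_w\big(\langle r,w_0\rangle+\mathbb E_{\mu'}\,\psi_w\big),\qquad\psi_w(y,z)=\varphi_\lambda(y,z)+\sum_{G\ni z}\sigma(w_G).$$

Adding a constant to any one multiplier leaves the objective unchanged. So we may require $\langle r,w_j\rangle=0$ for all $j\in\{0\}\cup\mathcal G$. Among such minimizers, choose one that minimizes the positive definite form

$$\tilde N(w)=\sum_ar_a\Big(\sum_z\lambda_a(z)^2+\sum_Gw_G(a)^2\Big).$$

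Fix $a\ne b$ in $S$. Put $\gamma_j=w_j(a)-w_j(b)$ and $g(z)=\langle\gamma,v_z\rangle=\lambda_a(z)-\lambda_b(z)$. We claim that

$$|g(z)|\le\Lambda\ \text{ for all }z,\qquad|\gamma_G|\le2\Lambda\ \text{ for all }G.\tag{11}$$

Define $I_z$ from $g$ as in Lemma 1. Let $J_G$ be $[0,\infty)$, $\{0\}$ or $(-\infty,0]$, according as $\gamma_G$ is positive, zero or negative. Then $\gamma$ lies in the polyhedron

$$\Pi=\{\gamma'\in\mathbb R^{1+m}:\langle\gamma',v_z\rangle\in I_z\text{ for all }z,\ \ \gamma'_G\in J_G\text{ for all }G\}.$$

**The polyhedron is bounded.** Suppose $\eta\ne0$ is a recession direction, and put $h(z)=\langle\eta,v_z\rangle$. For each $j$ and small $\delta>0$, subtract $\delta\eta_j/r_a$ from $w_j(a)$ and add $\delta\eta_j/r_b$ to $w_j(b)$. This preserves centering and acts on $\lambda$ as in (6). As shown in Lemma 2, it does not increase $\varphi_\lambda$.

If $\eta_G\ne0$, put $t=\delta\eta_G/\gamma_G>0$. Let $K$ be the stochastic matrix that sends $a$ to $b$ with probability $t/r_a$, sends $b$ to $a$ with probability $t/r_b$, and otherwise stays put. The new value of $w_G$ is $Kw_G$. Since $rK=r$, we have $qK\in C$ for every $q\in C$. Hence $\sigma(Kw_G)\le\sigma(w_G)$.

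The new multipliers are therefore still optimal. However, $\tilde N$ changes by

$$-2\delta\Big(\sum_zg(z)h(z)+\sum_G\gamma_G\eta_G\Big)+O(\delta^2).$$

All the summands are nonnegative. At least one is positive, since either some $\eta_G\ne0$ or $h$ is a nonzero constant. This contradicts minimality.

**The vertices satisfy (11).** Let $\gamma'$ be a vertex of $\Pi$. Put $g'(z)=\langle\gamma',v_z\rangle$ and $\mathcal H=\{G:\gamma'_G\ne0\}$. Write $v_z^{\mathcal H}$ for the membership vector with respect to $\mathcal H$.

The constraints tight at $\gamma'$ have full rank. So there is a set $B'$ of profiles, all with $g'=\pm1$, whose vectors $v^{\mathcal H}$ form a basis of $\mathbb R^{1+|\mathcal H|}$. In particular, the constant function and the indicators of $\mathcal H$ are linearly independent. Each attribute $i$ thus has a value $e_i$ with $\{z_i=e_i\}\notin\mathcal H$.

Given $z$, form $\bar z$ by resetting to $e_i$ each coordinate $z_i$ whose level set is not in $\mathcal H$. For $G\in\mathcal G$, the function $z\mapsto\mathbf 1_G(\bar z)$ has one of three forms:

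- it is $\mathbf 1_G$, if $G\in\mathcal H$;
- it is one minus the sum of the indicators in $\mathcal H$ for attribute $i$, if $G=\{z_i=e_i\}$;
- it is zero otherwise.

So $v_{\bar z}$ is the image of $v_z^{\mathcal H}$ under a fixed injective linear map. By Definition 2, the coefficients of $v_z^{\mathcal H}$ in the basis indexed by $B'$ have absolute sum at most $\Lambda$. This gives $|g'(z)|\le\Lambda$.

For $G=\{z_i=e\}\in\mathcal H$, the coefficient $\gamma'_G$ is the difference of the values of $g'$ at two profiles that differ only in having $e$ or $e_i$ in coordinate $i$. Hence $|\gamma'_G|\le2\Lambda$. By convexity, (11) follows.

**Completing the bound.** By (11) and centering, $0\le\varphi_\lambda\le1+\Lambda$, as in Lemma 3. Since $r\in C$ and $\langle r,w_G\rangle=0$, inequalities (2) and (11) give $0\le\sigma(w_G)\le2\tau\Lambda$. Each profile lies in at most $d$ groups, so

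$$0\le\psi_w\le1+\Lambda+2d\tau\Lambda.$$

Let $q_G^\mu\in C$ be the output law of $\mu$ on $G$, taking $q_G^\mu=r$ if $p(G)=0$. Choosing $a=y$ in (5) gives

$$\mathbb E_\mu\,\psi_w\ge1+\sum_Gp(G)\big(\sigma(w_G)-\langle q_G^\mu,w_G\rangle\big)\ge1.$$

By (2), $1-W=1-\mathbb E_{\mu'}\,\psi_w\le(1+\Lambda+2d\tau\Lambda)\epsilon$, as required. □
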